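# SYNCHRONOUS BOLTZMANN MACHINES: THE GRADIENT THEOREM FROM ONE GEOMETRIC SERIES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In [A], Azencott obtained learning rules for finite Boltzmann machines with *synchronous* dynamics and interactions of *arbitrary order*, at a fixed positive temperature. The equilibrium distribution $M$ of such a machine is defined implicitly by $MQ=M$, where $Q$ is the transition matrix. His main result [A, Th. 8.21] expresses the gradient of $M$ with respect to the weights as a *sum of delayed correlations*.

The proof in [A] differentiates $MQ=M$, taking for granted that $M$ is differentiable. It then iterates the resulting equation, and removes the remainder by the convergence theorem for Markov chains.

Two other short routes to the same formula are standard, for more general chains. The first goes back to Schweitzer [S] and uses the fundamental matrix $(I-Q+\mathbf 1M)^{-1}$. The shortest account we know is that of Baxter and Bartlett [B.B., §3], who expand this matrix by the convergence theorem and justify differentiability by a further finite difference argument (their footnote 9). The second goes through Poisson's equation, as in [M.T.], [S.M.S.M.] and [G.O.]. One constructs a solution, establishes or assumes regularity in the parameter, and uses convergence to equilibrium to write the solution as a series.

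Each of these routes thus needs *convergence to equilibrium* and a *separate regularity argument*, in addition to the computation itself. The proof below needs neither. We subtract from each column of $Q$ its smallest entry, and we keep the subtracted numbers *frozen* while the weights vary. The equation $MQ=M$ becomes a nonsingular linear system with a constant right-hand side. The geometric series which solves this system also gives, term by term, the series of delayed correlations. No other limit is taken, and no series is differentiated.

The ingredients are classical. The minorization is Doeblin's [D]. Residual kernels and their geometric series are basic tools in Nummelin [N] and Kartashov [K], and Ross [R] used a similar subtraction to turn average costs into discounted costs. Rank one corrections were used to compute $M$ in [P.S.W.]. The closest perturbation formulas we know are in Abbas-Berkhout-Heidergott [A.B.H., (14) and (23)–(26)]. There a general residual kernel is combined with the deviation matrix and with a projection depending on $M$, which cannot be omitted in general. Here both disappear, because subtracting the *same* vector from every row does not change the action of $Q$ on vectors of mass zero. Our contribution is only this shorter arrangement of the proof.

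The theorem is proved from the definitions in §2 and §3, under exactly the hypotheses of [A]. The later sections are complements. In §4 we prove, with an explicit rate, the three limits stated without detailed proof in [A, Th. 8.26]. In §5 we treat clamped inputs and general ergodic matrices on a finite set.

## 2. SYNCHRONOUS NETWORKS AND TRANSITION ACTIVITIES

Let $S$ be a finite set of neurons with states in a finite set $A$, and let $\Omega=A^S$. Let $K$ be any family of subsets of $S$, the *cliques*. Each $C\in K$ carries a weight $w_C\in\mathbf R$ and an arbitrary real function $J_C$ of $x_C=(x_s)_{s\in C}$. The temperature $T>0$ is fixed. The synchronous dynamics has transition matrix

$$Q(x,y)=\prod_{s\in S}G_s(y_s\,|\,x),\qquad G_s(a\,|\,x)\ \propto\ \exp\Big[-\frac1T\sum_{C\ni s}w_C\,J_C(x_{C-s},a)\Big]. \tag{2.1}$$

Here $G_s(\cdot\,|\,x)$ is a probability on $A$, and $(x_{C-s},a)$ is $x_C$ with the state of $s$ replaced by $a$. Following [A], define the *transition activity* of $C$ and its *unexpected* part by

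$$a_C(x,y)=\sum_{s\in C}J_C(x_{C-s},y_s),\qquad u_C(x,y)=a_C(x,y)-\sum_{z\in\Omega}Q(x,z)\,a_C(x,z). \tag{2.2}$$

Collecting the exponents in (2.1) clique by clique, we get

$$Q(x,y)=\frac{\exp\big[-\frac1T\sum_{C}w_C\,a_C(x,y)\big]}{\sum_{z\in\Omega}\exp\big[-\frac1T\sum_{C}w_C\,a_C(x,z)\big]}. \tag{2.3}$$

So the entries of $Q$ are *strictly positive* and real analytic in $w\in\mathbf R^K$. Fix a clique $C$, and let a prime denote $\partial/\partial w_C$. The logarithmic derivative of (2.3) gives

$$Q'(x,y)=-\frac1T\,Q(x,y)\,u_C(x,y). \tag{2.4}$$

We write measures on $\Omega$ as rows and functions as columns. The constant function equal to one is $\mathbf 1$, and $v\mathbf 1$ is the *mass* of the row $v$. As in [A], $\operatorname{cor}[U,V]$ means $E(UV)-E(U)E(V)$.

Let $(X^i)$ be any Markov chain with transition matrix $Q$, and let $\nu$ be the law of $X^i$. By (2.2), $u_C(X^i,X^{i+1})$ has mean zero. Hence for $f:\Omega\to\mathbf R$ and $j\ge0$,

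$$\operatorname{cor}\big[f(X^{i+1+j}),u_C(X^i,X^{i+1})\big]=\sum_{x,y}\nu(x)\,Q(x,y)\,u_C(x,y)\,(Q^jf)(y)=-T\,\nu\,Q'Q^jf. \tag{2.5}$$

## 3. THE GRADIENT OF THE EQUILIBRIUM DISTRIBUTION

**3.1. THEOREM** (Azencott).— *For every $w\in\mathbf R^K$, the matrix* (2.1) *has a unique invariant probability $M$, and $M$ is real analytic in $w$. Let $(Y^n)_{n\in\mathbf Z}$ be the stationary chain with transition matrix $Q$. Then for all $f:\Omega\to\mathbf R$, $C\in K$ and $n\in\mathbf Z$,*

$$-\sum_{z\in\Omega}f(z)\,\frac{\partial M}{\partial w_C}(z)=\frac1T\sum_{k=1}^{\infty}\operatorname{cor}\big[f(Y^n),u_C(Y^{n-k},Y^{n-k+1})\big], \tag{3.2}$$

*and the series converges absolutely.*

*Proof.*— Fix a weight vector $w^0$, and let $b(y)=\min_xQ(x,y)>0$, *computed at $w^0$*. For every $w$, put $P(x,y)=Q(x,y)-b(y)$ with this same $b$. Then $P'=Q'$, and every row $v$ satisfies

$$vQ=vP+(v\mathbf 1)\,b. \tag{3.3}$$

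At $w^0$ the matrix $P$ is nonnegative, and all its rows have sum $\rho=1-b\mathbf 1<1$. So the rows of $P^j$ have sum $\rho^j$, and $\sum_{j\ge0}P^j$ converges absolutely to $(I-P)^{-1}$.

*Rows of mass one.* By (3.3), a probability $M$ is invariant if and only if

$$M(I-P)=b. \tag{3.4}$$

At $w^0$ the only solution of (3.4) is $b\sum_jP^j$, which is nonnegative and has mass $(1-\rho)\sum_j\rho^j=1$. As $w^0$ is arbitrary, $M$ exists and is unique for every $w$. Near $w^0$ we still have $\det(I-P)\ne0$, so $M=b(I-P)^{-1}$ is analytic by Cramer's rule. Differentiating (3.4) gives $M'(I-P)=MQ'$. Thus at $w^0$,

$$M'=\sum_{j\ge0}MQ'P^j. \tag{3.5}$$

*Rows of mass zero.* If $v$ has mass zero, so has every $vQ^j$, and (3.3) gives by induction

$$vQ^j=vP^j\qquad(j\ge0). \tag{3.6}$$

This applies to $v=MQ'$, since $Q'\mathbf 1=(Q\mathbf 1)'=0$. Hence (3.5) yields $M'f=\sum_{k\ge1}MQ'Q^{k-1}f$. By (2.5) with $\nu=M$, $i=n-k$ and $j=k-1$, this is (3.2). ∎

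## 4. APPROXIMATION FROM AN ARBITRARY INITIAL CONFIGURATION

A simulated network does not start at equilibrium. Let $(X^n)_{n\ge0}$ follow the dynamics (2.1) from an arbitrary initial law $\mu$, and consider the *cumulative activity*

$$\operatorname{cum}_C(n,n+k)=\sum_{i=n}^{n+k-1}u_C(X^i,X^{i+1}).$$

Such truncated likelihood ratio sums are familiar in simulation; see [B.B., §1.1.2]. The matrix $P$ gives their bias exactly. Put

$$\kappa_C=\operatorname{card}(C)\,(\max J_C-\min J_C),\qquad r=1-\exp\Big[-\frac1T\sum_{C\in K}\kappa_C\,|w_C|\Big]<1 .$$

**4.1. THEOREM.**— *For all $f:\Omega\to\mathbf R$, $C\in K$, $n\ge0$ and $k\ge1$, with the convention $0^0=1$,*

$$\Big|\operatorname{cor}\big[f(X^{n+k}),\operatorname{cum}_C(n,n+k)\big]+T\,M'f\Big|\le\kappa_C\,\|f\|_\infty\Big[\frac{r^k}{1-r}+2k\,r^{n+k-1}\Big]. \tag{4.2}$$

*In particular, as $n,k\to\infty$, the three quantities*

$$\operatorname{cor}\big[f(X^{n+k}),\operatorname{cum}_C(n,n+k)\big],\quad \operatorname{cor}\big[f(X^{2n}),\operatorname{cum}_C(n,2n)\big],\quad \operatorname{cor}\big[f(X^{n}),\operatorname{cum}_C(0,n)\big]$$

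*tend to $-TM'f$. For a given network and temperature, the convergence is uniform in $\mu$, in $C$, and in $f$ and $w$ ranging over bounded sets.*

*Proof.*— Take $b$, $P$, $\rho$ as in §3, with $w^0=w$. By (3.6), the law of $X^i$ is $M+(\mu-M)P^i$, and $Q'Q^j=Q'P^j$. Sum (2.5) over $j=0,\dots,k-1$ with $i=n+k-1-j$, and use (3.5). The expression inside the absolute value in (4.2) is then

$$T\sum_{j\ge k}MQ'P^jf\;-\;T\sum_{j=0}^{k-1}(\mu-M)\,P^{\,n+k-1-j}\,Q'P^jf .$$

The values of $a_C$ lie in an interval of length $\kappa_C$, so $|u_C|\le\kappa_C$. By (2.4), every function $g$ therefore satisfies $\|TQ'g\|_\infty\le\kappa_C\|g\|_\infty$. We also have

$$\|Pg\|_\infty\le\rho\,\|g\|_\infty,\qquad |Mg|\le\|g\|_\infty,\qquad|(\mu-M)g|\le2\|g\|_\infty .$$

This proves (4.2) with $\rho$ in place of $r$. Now (2.3) gives $Q(x,y)\ge(1-r)/\operatorname{card}\Omega$, whence $\rho\le r$, and (4.2) follows.

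The bound in (4.2) tends to zero as $k\to\infty$, uniformly in $n\ge0$. This gives the three limits. They are uniform as stated, because $K$ is finite and $r$ stays away from $1$ when $w$ is bounded. ∎

## 5. CLAMPED INPUTS AND GENERAL ERGODIC MATRICES

### 5.1. The gradient of the expected score

During learning, a set $D\subset S$ of data units is clamped on an input $d\in A^D$. The chain then lives on $\Omega^d=\{x\in\Omega : x_D=d\}$, and the product in (2.1) runs over $s\in S-D$. Accordingly, restrict the sum defining $a_C$ to $s\in C-D$, and the sums over $z$ to $\Omega^d$.

Formula (2.3) then holds on $\Omega^d$, and the values of $a_C$ still lie in an interval of length $\kappa_C$. The proofs above used nothing else about the network. So Theorems 3.1 and 4.1 apply to the clamped chain and to its equilibrium $M^d$.

Let $p$ be a probability on the inputs and $\lambda:\Omega\to\mathbf R$ a score, both independent of $w$. The expected score is $\ell=\sum_dp(d)\,M^d\lambda$. Write $\operatorname{cor}_d$ for the correlation under the chain clamped on $d$. Averaging (4.2) over $d$, we get, uniformly in $n\ge0$,

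$$-\frac{\partial\ell}{\partial w_C}=\frac1T\lim_{k\to\infty}\ \sum_{d\in A^D}p(d)\,\operatorname{cor}_d\big[\lambda(X^{n+k}),\operatorname{cum}_C(n,n+k)\big]. \tag{5.2}$$

This is formula (9.8) of [A], on which the synchronous learning rules rest.

### 5.3. Matrices with vanishing entries

The choice of $b$ in §3 uses the positivity of $Q$, which holds for every machine (2.1). The auxiliary result [A, Th. 8.4] concerns any stochastic matrix which is *ergodic*, in the sense that $Q^j\to\mathbf 1M$ for some probability $M$. There, convergence is a hypothesis, and only the choice of $b$ has to change.

**5.4. PROPOSITION.**— *Let $Q$ be an ergodic stochastic matrix on a finite set, depending on $w$ in a $C^m$ way, $1\le m\le\infty$. Then $M$ is $C^m$ in $w$, and $M'=\sum_{j\ge0}MQ'Q^j$.*

*Proof.*— Let $b$ be the value of $M$ at $w^0$, and put $P=Q-\mathbf 1b$ for every $w$. At $w^0$ we have $bQ=b$ and $b\mathbf 1=1$, so $P^j=Q^j-\mathbf 1b$ for $j\ge1$, and $P^j\to0$. Thus $1$ is not an eigenvalue of $P$, and

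$$\sum_{j<k}P^j=(I-P^k)(I-P)^{-1}\longrightarrow(I-P)^{-1}.$$

Equations (3.3) and (3.4) hold as before. Cramer's rule shows that $M$ is $C^m$ near $w^0$, differentiation gives (3.5), and (3.6) replaces $P$ by $Q$. ∎

## REFERENCES

[A] R. AZENCOTT - *Boltzmann machines: high-order interactions and synchronous learning*, in Stochastic Models, Statistical Methods, and Algorithms in Image Analysis, Lecture Notes in Statistics 74, Springer (1992).

[A.B.H.] K. ABBAS, J. BERKHOUT, B. HEIDERGOTT - *A critical account of perturbation analysis of Markov chains*, Markov Processes and Related Fields 22 (2016), 227–265. Formula numbers refer to arXiv:1609.04138.

[B.B.] J. BAXTER, P.L. BARTLETT - *Infinite-horizon policy-gradient estimation*, J. Artificial Intelligence Research 15 (2001); arXiv:1106.0665.

[D] W. DOEBLIN - *Sur les propriétés asymptotiques de mouvements régis par certains types de chaînes simples*, Bull. Math. Soc. Roum. Sci. 39 (1937).

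[G.O.] P.W. GLYNN, M. OLVERA-CRAVIOTO - *Likelihood ratio gradient estimation for steady-state parameters*, arXiv:1707.02659 (2017).

[K] N.V. KARTASHOV - *Strong stable Markov chains*, VSP, Utrecht (1996).

[M.T.] P. MARBACH, J.N. TSITSIKLIS - *Simulation-based optimization of Markov reward processes*, IEEE Trans. Automatic Control 46 (2001).

[N] E. NUMMELIN - *General irreducible Markov chains and non-negative operators*, Cambridge University Press (1984).

[P.S.W.] C.C. PAIGE, G.P.H. STYAN, P.G. WACHTER - *Computation of the stationary distribution of a Markov chain*, J. Statist. Comput. Simulation 4 (1975).

[R] S.M. ROSS - *Non-discounted denumerable Markovian decision models*, Ann. Math. Statist. 39 (1968).

[S] P.J. SCHWEITZER - *Perturbation theory and finite Markov chains*, J. Applied Probability 5 (1968).

[S.M.S.M.] R.S. SUTTON, D. McALLESTER, S. SINGH, Y. MANSOUR - *Policy gradient methods for reinforcement learning with function approximation*, Advances in Neural Information Processing Systems 12 (2000), 1057–1063.
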